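# Multiplier Bootstrap without Analytic Influence Functions: Sharp Limits under Drifting Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplier bootstrap (MB) needs estimated influence functions. We ask whether asymptotic linearity guarantees that they can be obtained when the distribution drifts with the sample size. Suppose that an estimator based on $n$ observations has manageable influence functions, with a $2+\delta$ moment envelope and convergent covariances. Its scaled remainder exceeds $r_n$ with probability at most $\epsilon_n$, where $r_n,\epsilon_n\to0$ are known, and $m\le n$ spare observations are available. First, the influence functions can be consistently estimated in every such problem if and only if $nr_n^2=o(m\min\{m,\log(1/\epsilon_n)\})$. Under this condition, refits of the estimator alone give a valid MB for the whole process. Second, if $m=O(\sqrt n\,r_n)$, there is a scalar problem with bounded influence functions in which no method consistently estimates the limit law. Last, consider symmetric scalar estimators with influence function variance at most one and mean squared remainder at most $r_n^2$. If $m\to\infty$ and $m/n\to0$, the worst-case minimax risk for the centered influence function is asymptotic to $nr_n^2/(nr_n^2+em)$, and a shrunken jackknife attains it.

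**JEL classification:** C12, C14, C15

**Keywords:** Influence Function, Jackknife, Minimax Lower Bound, Multiplier Bootstrap.

## 1 Introduction

The multiplier bootstrap (MB) simulates the Gaussian limit of an asymptotically linear estimator by summing estimated influence functions with independent random weights. It rests on the multiplier central limit theorem (van der Vaart and Wellner, 1996, Section 2.9). Hsu (2016) proves its validity when the distribution of the data drifts with the sample size, as is needed for uniform size control. Theorem 3.1 of that paper has two groups of conditions on influence functions. Assumption 3.1 concerns the true functions and delivers the Gaussian limit. Assumption 3.2 supposes that suitable estimates of them are at hand. The paper notes that having to derive a formula for them is a drawback of the method.

One might hope that suitable estimates always exist. In a fixed model, Klaassen (1987) shows that the influence function of a locally asymptotically linear estimator can be estimated consistently. We show that this principle fails under drifting distributions, and we determine how much additional data restores it.

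Suppose that the true influence functions satisfy Hsu's conditions and that the scaled remainder at sample size $n$ is at most $r_n$ with probability at least $1-\epsilon_n$. The sequences $r_n$ and $\epsilon_n$ are known, and we observe $n+m$ data points, where $m\le n$. We obtain three results.

First, the influence functions are estimable in every such problem exactly when
$$nr_n^2=o\big(m\min\{m,\log(1/\epsilon_n)\}\big).\tag{1.1}$$
Under (1.1) we construct a valid MB for the entire process, using no formula for the influence functions.

Second, when $m=O(\sqrt n\,r_n)$, there is a problem in which even the asymptotic variance cannot be estimated by any method. This includes $m=0$, the setting of Hsu (2016), with an arbitrarily small remainder.

Third, for symmetric scalar estimators with a mean square bound on the remainder, we find the worst-case minimax risk for the centered influence function. The constant is exact when $r_n\to0$ and $1\le m=o(n)$.

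The closest earlier work, besides Klaassen (1987), is Shao and Wu (1989). Their condition for consistency of the delete-$m$ jackknife variance estimator holds when $nr_n^2=o(m)$, with $r_n$ measuring the remainder in mean square. Their results concern the jackknife itself, whereas our lower bounds cover all procedures, including those that know the model. Chen and Kato (2020) build an MB for $U$-processes from jackknife estimates. Li, Ertefaie and van der Laan (2026) obtain confidence bands from a grouped jackknife. Steinke and Steinke (2025) study a trade-off between deleted observations and refits in private estimation. Leeb and Pötscher (2006) show that laws of post-model-selection estimators cannot be estimated uniformly. There the difficulty comes from nonuniform convergence, while in our examples the normal approximation holds uniformly.

We borrow two ideas from computer science. The fitting step of our MB adapts the reconstruction arguments of Dinur and Nissim (2003) and Dwork, McSherry and Talwar (2007). The lower bounds use additive secret sharing (Benaloh and Leichter, 1990) to make any $n$ observations reveal one prescribed number and nothing else of interest, in the spirit of Beimel, Gabizon, Ishai and Kushilevitz (2016). The resulting models are artificial. Their purpose is to show what cannot be deduced from asymptotic linearity.

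Section 2 constructs the MB, Section 3 gives the lower bounds, and Section 4 derives the minimax risk. Section 5 summarizes and states the case that we leave open. The Appendix contains the proofs.

## 2 Multiplier Bootstrap from Refits

Let $\mathcal T$ be a countable index set and $\mathcal W$ a Borel subset of a Euclidean space. A *problem* specifies, for each $n$:

- a family $\mathcal P_n$ of distributions on $\mathcal W$;
- a parameter $\theta_{n,P}(t)$ and influence functions $q_{n,P}(w,t)$ for each $P\in\mathcal P_n$;
- a measurable estimator $\hat\theta_n(w_1,\dots,w_n;t)$ that does not depend on $P$.

The problem is *scalar* if $\mathcal T$ has one element. We observe i.i.d. $W_1,\dots,W_N$ from an unknown $P_n\in\mathcal P_n$, where $N=n+m$ and $0\le m=m_n\le n$. Write $q_i(t)=q_{n,P_n}(W_i,t)$ and $\|a\|_n^2=n^{-1}\sum_{i\le n}a_i^2$. The remainder is
$$R_n(t)=\sqrt n\big(\hat\theta_n(W_1,\dots,W_n;t)-\theta_{n,P_n}(t)\big)-\frac1{\sqrt n}\sum_{i=1}^nq_i(t).$$
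Throughout, $r_n$ and $\epsilon_n$ are known sequences in $(0,1)$ that tend to zero. A problem is *of type $(r_n,\epsilon_n)$* if
$$P\Big(\sup_t|R_n(t)|>r_n\Big)\le\epsilon_n\quad\text{for all }n\text{ and all }P\in\mathcal P_n .$$

The following conditions correspond to Assumptions 3.1 and 2.2 of Hsu (2016).

**Assumption 2.1** *The sequence $P_n\in\mathcal P_n$ is such that*

*(i) $Eq_i(t)=0$ and $|q_i(t)|\le Q_i=Q_n(W_i)$ for all $t$, where $\sup_nEQ_1^{2+\delta}<\infty$ for some $\delta>0$;*

*(ii) the array $\{q_i(t):t\in\mathcal T,\ i\le n\}$ is manageable for the envelopes $Q_i$ (Pollard, 1990, Definition 7.9);*

*(iii) $E[q_1(t)q_1(t')]$ converges to a kernel $h_2(t,t')$ uniformly on $\mathcal T\times\mathcal T$.*

**Assumption 2.2** *The multipliers $U_i$ are i.i.d. and independent of all other variables, with $EU_i=0$, $EU_i^2=1$ and $E|U_i|^{2+\delta}<\infty$.*

Condition (ii) is automatic in scalar problems. Let $\Phi_{h_2}$ be the centered Gaussian process with kernel $h_2$. We write $\overset p\Rightarrow$ when the conditional law of a process, given everything except the multipliers, converges in outer probability in the bounded Lipschitz metric.

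We say that the *influence functions are estimable* in a problem if some statistics $\hat q_i(t)$ satisfy
$$\sup_t\|\hat q(t)-q(t)\|_n\overset p\to0\tag{2.1}$$
along every sequence obeying Assumption 2.1. The *limit law is estimable* if some estimated law converges in probability to that of $\Phi_{h_2}$, in the bounded Lipschitz metric, along every such sequence. A valid bootstrap provides such a law. Statistics may be randomized and may be tailored to the problem.

A *refit* is an evaluation of $\hat\theta_n$ on a list of $n$ of the observations, with repetitions allowed. A *$B$-refit procedure* uses the data only through at most $B=B_n$ refits, which it may choose adaptively.

Our MB is a $B$-refit procedure. Put
$$\Delta_n=\frac{nr_n^2}{m\min\{m,\log(1/\epsilon_n),\log B\}},\qquad\tau_n=\min\{\log(1/\Delta_n),\log(1/\epsilon_n),\log n\}.$$

1. Draw independent, uniformly distributed $m$-subsets $D_1,\dots,D_B$ of $\{1,\dots,N\}$. Let $\hat\theta^{(j)}$ be the refit that omits $D_j$.
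2. For each $t$, choose $c(t)\in\mathbb R$ and $a(t)\in\mathbb R^N$ to minimize the number of $j$ with
$$\Big|n\hat\theta^{(j)}(t)-c(t)+\sum_{i\in D_j}a_i(t)\Big|>\sqrt n\,r_n.$$
3. Subtract from $a_1(t),\dots,a_n(t)$ their median, clip the results to $[-\tau_n,\tau_n]$, and subtract the mean of the clipped values. Call the outcome $\tilde q(t)$.
4. Among maps $\pi:\mathcal T\to\mathcal T$ with at most $K_n=\lceil\log\tau_n\rceil$ values, choose one that minimizes $\sup_t\|\tilde q(t)-\tilde q(\pi(t))\|_n$ to within $1/n$. Set
$$\hat q_i(t)=\tilde q_i(\pi(t)),\qquad\widehat\Phi^u_n(t)=\frac1{\sqrt n}\sum_{i=1}^nU_i\hat q_i(t).$$

**Theorem 2.1** *Consider a problem of type $(r_n,\epsilon_n)$. Suppose that $m\ge1$, $B\ge n^2$ and $\Delta_n\to0$. Under Assumption 2.1, (2.1) holds. Under Assumptions 2.1 and 2.2, $\widehat\Phi^u_n\overset p\Rightarrow\Phi_{h_2}$.*

**Remarks:**

1. The procedure does not use the model, the envelope, $\delta$ or an entropy bound. We count only refits and do not claim that the minimizations are fast.
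2. If $m\ge cn$ for some $c>0$, then $\Delta_n\to0$ automatically. In particular, no new data are needed when the expansion also holds at half the available sample size under the same distribution. An expansion along a drifting sequence does not imply this.
3. Step 4 controls the complexity of the estimated class. Example 4.1 shows that (2.1) alone does not make an MB valid.

## 3 Lower Bounds

In our first example each observation has a latent outcome $\theta\pm\sigma$. The estimator is the mean of these outcomes, rounded down to a multiple of $r_n/\sqrt n$. The observations are encoded so that rounded means of $n$ outcomes are all that can be learned about $(\theta,\sigma)$.

**Theorem 3.1** *There is a scalar problem of type $(r_n,\epsilon_n)$, with $\mathcal P_n=\bigcup_{\sigma>0}\mathcal P_n(\sigma)$, whose influence function equals $\pm\sigma$ with equal probabilities on $\mathcal P_n(\sigma)$. Each $\mathcal P_n(\sigma)$ carries a prior such that the resulting laws $\mu_{n,\sigma}$ of $(W_1,\dots,W_N)$ satisfy the following for fixed $\sigma,\sigma'$.*

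*(i) The total variation distance between $\mu_{n,\sigma}$ and $\mu_{n,\sigma'}$ is at most*
$$\frac{4(\sigma+\sigma')\,m}{\sqrt n\,r_n}+o(1).$$
*If $\liminf m/(\sqrt n\,r_n)<\infty$, neither the limit law nor the influence functions are estimable.*

*(ii) Let $B\to\infty$. For the output of any $B$-refit procedure, the same bound holds with $2\sqrt{m\log B}$ in place of $m$. If $\liminf m\log B/(nr_n^2)<\infty$, neither the limit law nor the influence functions are estimable by such a procedure.*

The second example uses a Gaussian remainder that imitates an influence function when few observations are exchanged.

**Theorem 3.2** *If $m\ge1$ and $\liminf m\log(1/\epsilon_n)/(nr_n^2)<\infty$, there is a scalar problem of type $(r_n,\epsilon_n)$ in which the influence functions are not estimable.*

These bounds match Theorem 2.1 in three settings.

**Corollary 3.1** *In the following statements, "every problem" means every problem of type $(r_n,\epsilon_n)$.*

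*(i) The influence functions are estimable in every problem if and only if (1.1) holds.*

*(ii) Suppose that $\sqrt n\,r_n=O(\log(1/\epsilon_n))$. The limit law is estimable in every problem if and only if $m/(\sqrt n\,r_n)\to\infty$.*

*(iii) Suppose that $B\ge n^2$ and $\log B=O(\log(1/\epsilon_n))$. The limit law is estimable by a $B$-refit procedure in every problem if and only if $nr_n^2=o(m\min\{m,\log B\})$.*

*In each case the procedure of Section 2, with a suitable $B$, succeeds whenever the condition holds.*

**Remarks:**

1. Take $m=0$ in Theorem 3.1. The linear representation and Assumption 3.1 of Hsu (2016) hold along every sequence with fixed $\sigma$. Yet no choice of estimated influence functions, and no other resampling method, is valid along all of these sequences.
2. The failure can be severe. Let $m=o(\sqrt n\,r_n)$, and suppose that a critical value $\hat c_n$ tends to $1.96$ in probability along every sequence in $\mathcal P_n(1)$. By Theorem 3.1(i), it also does so along some sequence in $\mathcal P_n(\sigma)$. There the coverage of $\hat\theta_n\pm\hat c_n/\sqrt n$ tends to $P(|N(0,1)|\le1.96/\sigma)$, which is arbitrarily small for large $\sigma$.
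3. If $r_n$ and $\epsilon_n$ may tend to zero arbitrarily slowly, no sequence $m=o(n)$ suffices for the influence functions, and no sequence $m=o(\sqrt n)$ suffices for the limit law.

## 4 Minimax Risk and the Jackknife

Fix $1\le m\le n$ and $r>0$. Consider scalar problems in which $\hat\theta_n$ is symmetric in its arguments and every $P\in\mathcal P_n$ satisfies
$$E_Pq_1=0,\qquad E_Pq_1^2\le1,\qquad E_PR_n^2\le r^2.$$
With $\bar q=N^{-1}\sum_{i\le N}q_i$, define the worst-case minimax risk
$$\mathcal R(n,m,r)=\sup_{\text{problems}}\ \inf_{\hat q}\ \sup_{P\in\mathcal P_n}\ \frac1N\sum_{i=1}^NE_P\big(\hat q_i-(q_i-\bar q)\big)^2.$$
The infimum is inside the first supremum, so $\hat q$ may exploit the model.

Let $\bar\theta$ be the average of $\hat\theta_n$ over all $n$-subsets of the sample, and let $\bar\theta_{(i)}$ be the average over those that omit observation $i$. The jackknife influence values are $J_i=(N-1)(\bar\theta-\bar\theta_{(i)})$. Put
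$$\alpha=\frac{N-1}N,\qquad\gamma_\ell=\ell\prod_{j=1}^{\ell-1}\frac{n-j}{N-1-j},\qquad\Gamma=\max_{1\le\ell\le n}\gamma_\ell,\qquad v=r^2\Gamma.$$

**Theorem 4.1** *We have $\Gamma\ge n/(6m)$ and*
$$\frac{\alpha v}{1+v}\ \le\ \mathcal R(n,m,r)\ \le\ \frac{\alpha v}{1+v}\Big(1+2r+\frac1\Gamma\Big).$$
*The estimator $\hat q_i=J_i/(1+v)$ satisfies the upper bound in every such problem. If $r\to0$, $m\to\infty$ and $m/n\to0$, then*
$$\mathcal R(n,m,r)\sim\frac{nr^2}{nr^2+em}.$$

**Remarks:**

1. The condition $nr^2=o(m)$ associated with the jackknife is therefore necessary for any method of estimating influence functions in this class.
2. For $m=1$ we have $\gamma_\ell=\ell$, the factor that appears in Efron and Stein (1981). The risk is then asymptotic to $nr^2/(1+nr^2)$ as $n\to\infty$ and $r\to0$.

Although the jackknife is optimal for one index, applying it index by index need not give a valid MB for a process.

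**Example 4.1** Let $m=n$ and let the $W_i$ be uniform on $[0,1]$. Let $\mathcal T$ consist of the $\pm1$-valued step functions with rational breakpoints. Take $\theta=0$, $q=0$ and
$$\hat\theta_n(t)=\frac{r_n}{\sqrt n}\,\mathrm{sgn}\Big(\sum_{i=1}^nt(W_i)\Big),$$
so that $\sup_t|R_n(t)|\le r_n$ always. Write $E_S$ for the average over $n$-subsets $S$ of the sample and $\hat\theta_S$ for the corresponding refit. For $b\in\mathbb R^N$ with $\sum_ib_i=0$,
$$\frac1N\sum_{i=1}^Nb_iJ_i(t)=\frac{N-1}mE_S\Big[\hat\theta_S(t)\sum_{i\in S}b_i\Big],\qquad E_S\Big(\sum_{i\in S}b_i\Big)^2=\frac{nm}{N-1}\|b\|_N^2.$$
Taking $b=J(t)$ and applying the Cauchy–Schwarz inequality gives $\sup_t\|J(t)\|_N\le\sqrt2\,r_n$. Hence $J$ satisfies (2.1).

If $\sum_{i\le N}t(W_i)=0$, symmetry gives $J_i(t)=c_nt(W_i)$. Taking $b_i=t(W_i)$ and using the hypergeometric central limit theorem shows that $c_n/r_n$ has a positive limit. Almost surely, every sign pattern on $W_1,\dots,W_n$ is realized by such a $t$. Therefore
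$$\sup_t\frac1{\sqrt n}\sum_{i=1}^nU_iJ_i(t)\ge\frac{c_n}{\sqrt n}\sum_{i=1}^n|U_i|,$$
which diverges whenever $\sqrt n\,r_n\to\infty$, although the limit process is zero. This reflects the unboundedness of the Rademacher projection in $\ell^\infty$; see Pisier (1982).

## 5 Conclusion

Under drifting distributions, asymptotic linearity does not guarantee that any bootstrap is valid. With known remainder bounds, (1.1) is the exact condition under which spare observations always yield consistent influence functions, and these then give a valid MB.

For the limit law alone, our bounds match under the conditions of Corollary 3.1(ii) and (iii). We have not settled the case of unrestricted procedures when $m/(\sqrt n\,r_n)\to\infty$ but (1.1) fails. A method that worked for every problem in that range would have to avoid consistent estimation of the influence functions.

## APPENDIX

We use four known results. Let $d(t,t')^2=h_2(t,t)-2h_2(t,t')+h_2(t',t')$ and $\Phi_n^o(t)=n^{-1/2}\sum_{i\le n}U_iq_i(t)$.

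**(K1)** Under Assumption 2.1, $n^{-1/2}\sum_{i\le n}q_i$ converges weakly to $\Phi_{h_2}$, and $\sup_{t,t'}|n^{-1}\sum_{i\le n}q_i(t)q_i(t')-h_2(t,t')|\overset p\to0$.

**(K2)** Under Assumptions 2.1 and 2.2, $\Phi_n^o\overset p\Rightarrow\Phi_{h_2}$.

**(K3)** Under Assumption 2.1, $(\mathcal T,d)$ is totally bounded. If Assumption 2.2 also holds, $\Phi_n^o$ is asymptotically uniformly $d$-equicontinuous in probability.

**(K4)** Given $B$ i.i.d. vectors in $\mathbb R^N$, the probability that the empirical and true measures of some open half-space differ by more than $u$ is at most $8(B+1)^{N+1}e^{-Bu^2/32}$.

Results (K1) and (K2) are Theorem 3.1 of Hsu (2016) with known influence functions, together with the uniform law of large numbers used in its proof. Result (K3) follows from Theorem 10.6 of Pollard (1990), applied to $q_i/\sqrt n$ and $U_iq_i/\sqrt n$. Result (K4) is the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5).

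Write $\rho=\sqrt n\,r_n$ and $[L]=\{1,\dots,L\}$.

## A Proofs for Section 2

The first lemma uses the blocking argument of Montgomery-Smith (1990).

**Lemma A.1** *Let $b\in\mathbb R^N$ and $0<p<1$. Suppose that, for every real $x$, more than $pN$ indices satisfy $|b_i-x|>p$. Let $D$ be a uniform $m$-subset of $[N]$. For every real $c$ and every integer $1\le k\le m$,*
$$P\Big(\Big|\sum_{i\in D}b_i-c\Big|>\frac{p^2\sqrt{mk}}{12}\Big)\ge\frac p4\,11^{-k}.$$

**Proof:** Since $N\ge2m$, we can generate $D$ by drawing $m$ disjoint pairs at random and keeping one member of each pair by a fair coin. Call a pair *wide* if its two values of $b$ differ by more than $p$. Each pair is wide with probability at least $p$. The number $G\le m$ of wide pairs therefore satisfies $P(G\ge pm/2)\ge p/2$.

Condition on pairs with $G\ge pm/2$. Then $\sum_{i\in D}b_i-c=c'+Y$, where $c'$ is constant and $Y$ is a Rademacher sum with $G$ coefficients larger than $p/2$. Divide these $G$ terms into $k'=\min\{k,G\}\ge pk/2$ blocks, each containing at least $G/(2k')$ terms.

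The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each block sum is at least half its standard deviation with probability at least $3/32>1/11$. The remaining terms have a nonnegative sum with probability at least $1/2$. Thus, with probability at least $11^{-k}/2$,
$$Y\ge k'\,\frac p4\sqrt{\frac G{2k'}}\ge p^2\sqrt{\frac{mk}{128}}>\frac{p^2\sqrt{mk}}{12}.$$
Finally, $P(|c'+Y|>y)\ge P(Y>y)$ for $y\ge0$, by symmetry. □

**Proof of Theorem 2.1:** Write $\tau=\tau_n$ and $\Lambda=\min\{\log(1/\epsilon_n),\log B\}$. Then $\tau\to\infty$, $\Lambda\ge\tau$ and $\Delta_n\le e^{-\tau}$. Put $p=\tau^{-4}$ and $k=\lceil\min\{m,\Lambda\}/30\rceil$.

*Accuracy of the fit.* Each refit uses $n$ i.i.d. observations from $P_n$. By Markov's inequality, with probability at least $1-\sqrt{\epsilon_n}$, at most $\sqrt{\epsilon_n}B$ refits have a remainder whose supremum over $t$ exceeds $r_n$ in absolute value. On this event the choice
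$$a=q(t),\qquad c=n\theta_{n,P_n}(t)+\sum_{i\le N}q_i(t)$$
has at most $\sqrt{\epsilon_n}B$ violations in Step 2, simultaneously for all $t$. The same is then true of the minimizer. Hence, with $b(t)=a(t)-q(t)$, there is a constant $c'(t)$ such that
$$\Big|\sum_{i\in D_j}b_i(t)-c'(t)\Big|\le2\rho$$
for all but $2\sqrt{\epsilon_n}B$ values of $j$.

The indicator vectors of sets that violate this inequality are those in a disjoint union of two open half-spaces. Apply (K4) with $u=B^{-1/5}/2$. Its bound tends to zero because $N\le2\sqrt B$. So, with probability tending to one, for all $t$,
$$P_D\Big(\Big|\sum_{i\in D}b_i(t)-c'(t)\Big|>2\rho\Big)\le2\sqrt{\epsilon_n}+B^{-1/5}\le3e^{-\Lambda/5},\tag{A.1}$$
where $P_D$ refers to a fresh uniform $m$-subset $D$.

We have $\rho\le e^{-\tau/2}\sqrt{30mk}$, and so $2\rho\le p^2\sqrt{mk}/12$ for large $n$. Also, for large $n$,
$$\frac p4\,11^{-k}\ge\frac p{44}e^{-\Lambda/10}>3e^{-\Lambda/5}.$$
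Thus (A.1) contradicts the conclusion of Lemma A.1, and its hypothesis must fail for every $b(t)$. That is, for every $t$ there is an $x_t$ such that
$$|a_i(t)-q_i(t)-x_t|\le p\quad\text{outside a set }I_t\text{ of at most }2pn\text{ indices}.\tag{A.2}$$

*Clipping.* With probability tending to one, fewer than $n/4$ of $Q_1,\dots,Q_n$ exceed $\tau/4$. By (A.2), more than half of $a_1(t),\dots,a_n(t)$ then lie within $\tau/2$ of $x_t$, for large $n$. Their median is therefore $x_t-y_t$ for some $|y_t|\le\tau/2$.

Let $a_i^*(t)$ be the clipped value in Step 3. Comparing it with the clipped value of $q_i(t)+y_t$ gives
$$|a_i^*(t)-q_i(t)-y_t|\le p+2\tau\,1(i\in I_t)+Q_i1(Q_i>\tau/2).$$
Subtracting the mean is a contraction for $\|\cdot\|_n$ and removes $y_t$. By (K1), the mean of $q_1(t),\dots,q_n(t)$ is $O_p(n^{-1/2})$ uniformly in $t$. Consequently
$$e_n:=\sup_t\|\tilde q(t)-q(t)\|_n=O_p\big(\tau^{-1}+\tau^{-\delta/2}+n^{-1/2}\big).$$
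Since $\tau\le\log n$, we have $K_ne_n^2\overset p\to0$.

*The process.* By (K1), $\|\tilde q(t)-\tilde q(t')\|_n$ converges to $d(t,t')$ uniformly in probability. Total boundedness and $K_n\to\infty$ show that the criterion attained in Step 4 tends to zero in probability. This proves (2.1), and it also gives $\sup_td(t,\pi(t))\overset p\to0$. Now
$$\sup_t|\widehat\Phi_n^u(t)-\Phi_n^o(t)|\le\max_{t\in\pi(\mathcal T)}\Big|\frac1{\sqrt n}\sum_{i=1}^nU_i\big(\tilde q_i(t)-q_i(t)\big)\Big|+\sup_t|\Phi_n^o(\pi(t))-\Phi_n^o(t)|.$$
The first term has conditional second moment at most $K_ne_n^2$. The second is $o_p(1)$ by (K3). The bounded Lipschitz distance between the conditional laws of $\widehat\Phi_n^u$ and $\Phi_n^o$ is therefore $o_p(1)$, and (K2) completes the proof. □

## B Proofs for Sections 3 and 4

The next lemma turns any table of values into an estimator, in a model where the data reveal only the relevant entries of the table.

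**Lemma B.1** *Let $L>N$ and let $\Xi$ be a Borel subset of a Euclidean space. For each $n$-subset $S$ of $[L]$, let $F_\xi(S)$ be a real Borel function of $\xi\in\Xi$. There are disjoint families $\mathcal P[\xi]$ of distributions on $[0,1]$, a prior on each, a label map $w\mapsto X(w)\in[L]$, and one symmetric estimator $\hat\theta_n$, with the following properties.*

*(i) Under every $P\in\mathcal P[\xi]$, the labels $X_i=X(W_i)$ are uniform on $[L]$. If $X_1,\dots,X_n$ are distinct, then $n\hat\theta_n=F_\xi(\{X_1,\dots,X_n\})$. Otherwise $\hat\theta_n=0$.*

*(ii) Under the prior, conditionally on distinct labels $X_1,\dots,X_N$, the sample can be generated from these labels and the table $\{F_\xi(S):S\subseteq\{X_1,\dots,X_N\}\}$ by a randomization that does not depend on $\xi$.*

**Proof:** Assign to each $n$-subset $S$ the number $s_\xi(S)=1/(1+e^{-F_\xi(S)})$. Assign to the full set $[L]$ a number $s_\xi([L])\in[0,1)$ that is an injective Borel function of $\xi$.

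For each of these sets $S$, choose shares $y(S,x)\in[0,1)$, $x\in S$, with
$$\sum_{x\in S}y(S,x)\equiv s_\xi(S)\pmod1.$$
Each choice of shares defines a distribution: draw $X$ uniformly from $[L]$ and report $X$ together with all $y(S,X)$ for $S\ni X$. Encode this report in $[0,1]$ by a Borel injection. Let $\mathcal P[\xi]$ contain all distributions obtained in this way. A distribution determines all its shares, hence $s_\xi([L])$, hence $\xi$. The families are therefore disjoint.

Given $n$ reports whose labels form an $n$-set $S$, the estimator adds their shares for $S$ modulo one, inverts the logistic function and divides by $n$. It returns zero whenever this is not defined. This proves (i).

For the prior, take the share vectors independent across $S$, each uniform subject to its constraint. Any proper subcollection of the shares of one set is i.i.d. uniform, whatever their prescribed sum. The sample contains all the shares of $S$ only if $S\subseteq\{X_1,\dots,X_N\}$, which excludes $S=[L]$. This proves (ii). □

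**Proof of Theorem 3.1:** Let $\lfloor y\rfloor_\rho=\rho\lfloor y/\rho\rfloor$. Take an even $L>N^2/\epsilon_n$, so that the labels are distinct with probability at least $1-\epsilon_n$. Apply Lemma B.1 with $\xi=(\theta,\sigma)\in[0,1]\times(0,\infty)$ and
$$F_\xi(S)=\Big\lfloor n\theta+\sigma\sum_{x\in S}(-1)^x\Big\rfloor_\rho .$$
The parameter is $\theta$, and $q_i=\sigma g_i$ with $g_i=(-1)^{X_i}$. Distinct labels give $|R_n|\le r_n$, so the problem has the required type. Let $\mathcal P_n(\sigma)=\bigcup_\theta\mathcal P[(\theta,\sigma)]$, and give $\theta$ the uniform prior.

When the labels are distinct, $n$ times the refit that omits $D$ equals
$$T_\sigma(D)=\Big\lfloor Y_\sigma-\sigma\sum_{i\in D}g_i\Big\rfloor_\rho,\qquad Y_\sigma=n\theta+\sigma\sum_{i=1}^Ng_i.$$
Given the labels, $Y_\sigma$ is uniform on a translate of $[0,n]$. We can therefore couple it with a variable $Y$ that is uniform on $[0,n]$ and independent of the labels, so that
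$$P(Y\ne Y_\sigma)\le\frac\sigma nE\Big|\sum_{i=1}^Ng_i\Big|\le\frac{\sigma\sqrt N}n\to0.$$
Since $\rho\le n$, for every $u\ge0$,
$$P\big(\mathrm{dist}(Y,\rho\mathbb Z)\le u\big)\le4u/\rho.\tag{B.1}$$

If $Y=Y_\sigma$ and $\mathrm{dist}(Y,\rho\mathbb Z)>\sigma m$, the whole table $T_\sigma$ equals the constant table $T_0\equiv\lfloor Y\rfloor_\rho$. By Lemma B.1(ii), $\mu_{n,\sigma}$ is within $4\sigma m/\rho+o(1)$ in total variation of a law that does not depend on $\sigma$. The triangle inequality gives the bound in (i).

For (ii), run the procedure against $T_0/n$, answering zero to any list with a repeated observation. The sets $D$ queried in this run depend only on $Y$ and the procedure's randomization, so they are independent of the $g_i$. By Hoeffding's inequality, with probability at least $1-2/B$ all of them satisfy
$$\Big|\sum_{i\in D}g_i\Big|\le2\sqrt{m\log B}.$$
Suppose in addition that the labels are distinct, $Y=Y_\sigma$ and $\mathrm{dist}(Y,\rho\mathbb Z)>2\sigma\sqrt{m\log B}$. By induction on the queries, the run against the true estimator is then identical. Inequality (B.1) gives the bound in (ii).

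Under either $\liminf$ condition, choose $\sigma\ne\sigma'$ so small that the relevant distance is at most $1/2$ along a subsequence. Every sequence in $\mathcal P_n(\sigma)$ or in $\mathcal P_n(\sigma')$ satisfies Assumption 2.1. Consistency along every sequence is consistency uniformly over the family. Thus a consistent estimated law, or the statistic $\|\hat q\|_n$ if (2.1) holds, would give a test between the two families whose maximal error probabilities tend to zero. This contradicts the bound $1/2$. □

We next compute the effect of the jackknife on each order of a Hoeffding decomposition. For a function $H$ on the $n$-subsets of $[N]$, let $\bar H$ be its average and $\bar H_{(i)}$ its average over sets omitting $i$. Put
$$J_i[H]=\frac{N-1}n(\bar H-\bar H_{(i)}).$$
Then $J_i=J_i[n\hat\theta_n]$. If $H(S)=\sum_{j\in S}q_j$, then $J_i[H]=q_i-\bar q$.

**Lemma B.2** *Suppose that $H(S)=c+\sum_{\emptyset\ne I\subseteq S}h_I$, where the $h_I$, $I\subseteq[N]$, are orthogonal and $Eh_I^2=V_\ell/\binom n\ell$ for $|I|=\ell\le n$. Then*
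$$EJ_i[H]^2=\frac\alpha n\sum_{\ell=1}^n\gamma_\ell V_\ell.$$

**Proof:** Put $p_\ell=\binom n\ell/\binom N\ell$. For $|I|=\ell$, the coefficient of $h_I$ in $\bar H-\bar H_{(i)}$ is $p_\ell$ if $i\in I$, and $-p_\ell\ell/(N-\ell)$ otherwise. A fraction $\ell/N$ of these sets contain $i$. Order $\ell$ therefore contributes
$$\Big(\frac{N-1}n\Big)^2p_\ell V_\ell\Big(\frac\ell N+\frac{\ell^2}{N(N-\ell)}\Big)=\Big(\frac{N-1}n\Big)^2\frac{\ell p_\ell}{N-\ell}V_\ell=\frac\alpha n\gamma_\ell V_\ell.\qquad\square$$

The remaining lower bounds use a Gaussian prior concentrated on the constraint set, as in Pinsker (1980). We place the remainder at the order that maximizes $\gamma_\ell$.

**Lemma B.3** *Fix $1\le m\le n$, $\sigma\in(0,1]$ and $\lambda,u,\kappa,\eta>0$. There is a scalar problem at sample size $n$, with a symmetric estimator, in which every $P$ satisfies*
$$\begin{gathered}E_Pq_1=0,\qquad|E_Pq_1^2-\sigma^2|\le\eta,\qquad E_Pq_1^4\le4,\\E_PR_n^2\le\lambda^2+\eta,\qquad P(|R_n|>\lambda u)\le e^{-u^2/2}+\eta.\end{gathered}\tag{B.2}$$
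*There is also a prior on this problem under which, for every $i\le N$ and every statistic $\hat q_i$,*
$$E\big[(\hat q_i-q_i+\bar q)^2\wedge\kappa\big]\ge E[\omega\zeta^2\wedge\kappa]-\eta,\qquad\omega=\frac{\alpha\sigma^2\lambda^2\Gamma}{\sigma^2+\lambda^2\Gamma},\tag{B.3}$$
*where $\zeta$ is standard normal.*

**Proof:** Choose $\ell$ with $\gamma_\ell=\Gamma$. Let $\xi$ consist of numbers $z_x$, $x\in[L]$, and $g_I$, where $I$ ranges over the $\ell$-subsets of $[L]$. Apply Lemma B.1 to
$$F_\xi(S)=\sum_{x\in S}z_x+\sqrt n\,\lambda Z(S),\qquad Z(S)=\binom n\ell^{-1/2}\sum_{I\subseteq S,\ |I|=\ell}g_I.$$
Set $\theta=L^{-1}\sum_xz_x$ and $q_i=z_{X_i}-\theta$. If the first $n$ labels are distinct and form the set $S$, then $R_n=\lambda Z(S)$. Otherwise $R_n=-n^{-1/2}\sum_{i\le n}z_{X_i}$. Give the coordinates of $\xi$ independent priors $z_x\sim N(0,\sigma^2)$ and $g_I\sim N(0,1)$.

We first show that the event $\mathcal E$ on which (B.2) holds has prior probability tending to one as $L\to\infty$ with $n$ fixed. The conditions on $q_1$ follow from the law of large numbers. Each $Z(S)$ is standard normal, and $Z(S)$ and $Z(S')$ are independent for disjoint sets. The fraction of pairs $(S,S')$ that intersect tends to zero. By Chebyshev's inequality, the averages over $S$ of $Z(S)^2$ and $1(|Z(S)|>u)$ converge in probability to $1$ and to $P(|\zeta|>u)\le e^{-u^2/2}$. Ties have probability at most $n^2/L$, and their contribution to $E_PR_n^2$ has prior mean at most $n^3/L$. This proves the claim.

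Now use the unrestricted Gaussian prior and condition on $N$ distinct labels. By Lemma B.1(ii), the posterior of $q_i-\bar q$ given the sample is its posterior given the observed table $F$. These variables are jointly Gaussian and centered, so the posterior mean is linear in $F$. It is invariant under permutations of the observations that fix $i$. Averaging over these permutations shows that it is a linear combination of $\bar F$ and $J_i[F]$.

Both $q_i-\bar q$ and $J_i[F]$ are uncorrelated with $\bar F$, because in each case the covariance does not depend on $i$ and the variables sum to zero over $i$. The posterior mean is therefore the projection on $J_i[F]$. By Lemma B.2, $J_i[F]$ is the sum of $q_i-\bar q$, which has variance $\alpha\sigma^2$, and independent Gaussian noise of variance $\alpha\lambda^2\Gamma$. The posterior is thus normal with variance $\omega$.

Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. The truncated risk of any $\hat q_i$ is consequently at least $(1-N^2/L)E[\omega\zeta^2\wedge\kappa]$. Restrict the model to $\mathcal E$ and condition the prior on $\mathcal E$. This lowers the bound by at most $\kappa$ times the prior probability of $\mathcal E^c$. Taking $L$ large gives (B.3). □

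**Proof of Theorem 4.1:** For the lower bound, apply Lemma B.3 with $\sigma<1$, $\lambda<r$ and $\eta$ small enough that the constraints of Section 4 hold. Average (B.3) over $i$. Then let $\eta\to0$, $\kappa\to\infty$, $\sigma\uparrow1$ and $\lambda\uparrow r$. This gives $\mathcal R\ge\alpha v/(1+v)$.

For the upper bound, put $\beta=1/(1+v)$. The error $\beta J_i-(q_i-\bar q)$ equals $J_i[H]$, where $H$ is the symmetric statistic
$$H=(\beta-1)\sum_{j=1}^nq_j+\beta\sqrt n\,R_n$$
evaluated on each $n$-subset. Its Hoeffding decomposition satisfies the conditions of Lemma B.2, with $V_1\le n(1-\beta+\beta r)^2$ and $\sum_{\ell\ge2}V_\ell\le n\beta^2r^2$. Since $\gamma_1=1$ and $r^2=v/\Gamma$, the risk is at most
$$\alpha\,\frac{(v+r)^2+v}{(1+v)^2}\le\frac{\alpha v}{1+v}\Big(1+2r+\frac1\Gamma\Big).$$

It remains to evaluate $\Gamma$. The factors in $\gamma_\ell$ are $1-(m-1)/(N-1-j)$, so
$$\ell\Big(1-\frac{m-1}{N-\ell}\Big)^{\ell-1}\le\gamma_\ell\le\ell\exp\Big(-\frac{(\ell-1)(m-1)}N\Big).\tag{B.4}$$
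For $\ell=\lceil n/(4m)\rceil$ we have $(\ell-1)(m-1)\le n/4$ and $N-\ell\ge3n/4$. Bernoulli's inequality gives $\Gamma\ge2\ell/3\ge n/(6m)$.

Suppose that $m\to\infty$ and $m/n\to0$. The right side of (B.4) is at most $e^{(m-1)/N}N/(e(m-1))$ for every $\ell$. The left side at $\ell=\lfloor n/m\rfloor$ is asymptotic to $n/(em)$. Hence $\Gamma\sim n/(em)$, which gives the last assertion. □

**Proof of Theorem 3.2:** For each $n$, apply Lemma B.3 with
$$\sigma=\kappa=1,\qquad u=\sqrt{2\log(2/\epsilon_n)},\qquad\lambda=r_n/u,\qquad\eta=\epsilon_n/2.$$
By (B.2), the resulting problem is of type $(r_n,\epsilon_n)$, and every sequence satisfies Assumption 2.1 with $\delta=2$ and $h_2=1$. Moreover,
$$\lambda^2\Gamma\ge\frac{nr_n^2}{12m\log(2/\epsilon_n)},$$
so the right side of (B.3) stays away from zero along a subsequence.

If (2.1) held along every sequence, it would hold uniformly over $\mathcal P_n$. The average over $i\le n$ of the left side of (B.3) is at most $E[(\|\hat q-q\|_n+|\bar q|)^2\wedge1]$, which would then tend to zero. This is a contradiction. □

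**Proof of Corollary 3.1:** Each stated condition implies that $m\ge1$ eventually and that $\Delta_n\to0$, where in (i) and (ii) we take $B\ge\max\{n^2,e^m\}$. Sufficiency follows from Theorem 2.1.

If $\liminf m/\rho<\infty$, Theorem 3.1(i) gives a counterexample for all three parts. Suppose instead that $m/\rho\to\infty$. Failure of the condition in (i) then means that $\liminf m\log(1/\epsilon_n)/\rho^2<\infty$, and Theorem 3.2 applies. Failure of the condition in (iii) means that $\liminf m\log B/\rho^2<\infty$, and Theorem 3.1(ii) applies. □

## References

Beimel, A., A. Gabizon, Y. Ishai, and E. Kushilevitz (2016). "Distribution Design," *Proceedings of the ACM Conference on Innovations in Theoretical Computer Science*, 81–92.

Benaloh, J., and J. Leichter (1990). "Generalized Secret Sharing and Monotone Functions," *Advances in Cryptology, CRYPTO '88*, 27–35.

Chen, X., and K. Kato (2020). "Jackknife Multiplier Bootstrap: Finite Sample Approximations to the U-Process Supremum with Applications," *Probability Theory and Related Fields*, **176**, 1097–1163.

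Devroye, L., L. Györfi, and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*, New York: Springer.

Dinur, I., and K. Nissim (2003). "Revealing Information while Preserving Privacy," *Proceedings of the ACM Symposium on Principles of Database Systems*, 202–210.

Dwork, C., F. McSherry, and K. Talwar (2007). "The Price of Privacy and the Limits of LP Decoding," *Proceedings of the ACM Symposium on Theory of Computing*, 85–94.

Efron, B., and C. Stein (1981). "The Jackknife Estimate of Variance," *Annals of Statistics*, **9**, 586–596.

Hsu, Y.-C. (2016). "Multiplier Bootstrap for Empirical Processes," Working Paper, Institute of Economics, Academia Sinica.

Klaassen, C. A. J. (1987). "Consistent Estimation of the Influence Function of Locally Asymptotically Linear Estimators," *Annals of Statistics*, **15**, 1548–1562.

Leeb, H., and B. M. Pötscher (2006). "Can One Estimate the Conditional Distribution of Post-Model-Selection Estimators?" *Annals of Statistics*, **34**, 2554–2591.

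Li, Y., A. Ertefaie, and M. van der Laan (2026). "The V-fold Jackknife for Semiparametric Inference: Variance Estimation, Confidence Intervals, and Simultaneous Confidence Bands," arXiv:2607.22493.

Montgomery-Smith, S. J. (1990). "The Distribution of Rademacher Sums," *Proceedings of the American Mathematical Society*, **109**, 517–522.

Pinsker, M. S. (1980). "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, **16**, 120–133.

Pisier, G. (1982). "Holomorphic Semi-Groups and the Geometry of Banach Spaces," *Annals of Mathematics*, **115**, 375–392.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*, Hayward, CA: Institute of Mathematical Statistics.

Shao, J., and C. F. J. Wu (1989). "A General Theory for Jackknife Variance Estimation," *Annals of Statistics*, **17**, 1176–1197.

Steinke, G. F., and T. Steinke (2025). "Privately Estimating Black-Box Statistics," arXiv:2510.00322.

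van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*, New York: Springer.
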